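\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m A}
\newcommand{\Ah}{\hat{\m A}}
\newcommand{\M}{\m M}
\newcommand{\X}{\m X}
\newcommand{\I}{\m I}
\newcommand{\x}{\m x}
\newcommand{\y}{\m y}
\newcommand{\bb}{\m b}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Numerical null spaces and truncated solutions of banded and other sparse symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hemiplex Cholesky factorization of Edelman and Holy solves singular symmetric systems, but its cost grows with the number of zero pivots, and its pivots need not reveal nearly-null directions. We give a direct method that has neither limitation. For a real symmetric matrix $\A$ of order $K$ and half-bandwidth $w$, and any tolerance $\tau\ge0$, it uses $O(Kw^2)$ operations to produce, in product form, an orthonormal basis $\X$ for a numerical null space. In exact arithmetic $\|\A\X\|_2\le\tau$, the dimension equals the one given by the singular value decomposition, and each minimum-norm least-squares solution of the truncated system costs $O(Kw)$. With unit roundoff $u$ and $K^{3/2}wu$ small, the tolerance is blurred by at most $\eps=O(Kwu)(\|\A\|_F+\sqrt K\tau)$. The solution is then stable in the mixed forward-backward sense if the smallest retained singular value exceeds $\tau+2\eps$. The method extends to tree decompositions, and on regular grids its cost has the order of nested dissection.
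\end{abstract}

\section{Introduction}

When the symmetric $K\times K$ matrix in
\begin{equation}
\A\x=\bb
\end{equation}
is singular or nearly so, the standard remedy is the truncated singular value decomposition (SVD), recalled in section~\ref{sec:review}. It supplies the numerical rank, an orthonormal basis for the discarded directions, and a least-squares solution of minimum norm. For sparse matrices it is far more expensive than Cholesky factorization, which at half-bandwidth $w$ takes $O(Kw^2)$ operations and $O(Kw)$ storage.

Edelman and Holy \cite{EH} extended the Cholesky factorization to all symmetric matrices, and used it to parametrize the solutions of singular systems. Each zero pivot costs them an additional solve, and their truncation of small pivots comes with no guarantee about rank. Other sparse methods face related difficulties. Heath's QR method \cite{Heath} can misjudge the rank, and its refinements \cite{PL,FD} rely on condition estimation or iteration. Methods that compute null vectors explicitly \cite{GT,Huang} become more expensive as the nullity grows. For band matrices, hierarchical eigensolvers and spectral projectors \cite{VXCB,KS} are available, at the price of additional logarithmic factors. F\"urer, Hoppen and Trevisan \cite{FHT} and Solomonik \cite{Sol} find the exact rank at treewidth $w$ within $O(Kw^2)$ field operations, but they do not treat numerical rank or rounding errors.

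For dense matrices, van der Veen \cite{vdV} showed that an approximant of minimal rank within a tolerance $\tau$ can be obtained without an SVD, from an indefinite factorization of $\A\A^T-\tau^2\I$ (see also \cite{ZV}). We start from the same quadratic form, and remove one direction from it at a time by local transformations that control rounding errors. The result, Theorem~\ref{thm:main}, strengthens the solution theorem of \cite{EH}. In exact arithmetic it gives the rank of the truncated SVD, an orthonormal null basis in product form, and minimum-norm least-squares solutions for a matrix of that rank within $\tau$ of $\A$. It also bounds the effect of rounding; for the solutions, this bound requires the retained singular values to clear $\tau$ by a margin at roundoff level. For band matrices and regular grids the cost has the order of band and nested-dissection Cholesky factorization, whatever the nullity. We know of no earlier method with these guarantees at this cost.

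\section{The hemiplex factorization and the truncated SVD}
\label{sec:review}

The hemiplex numbers are generated by $\mu$ and $\nu$, with $\mu^2=\nu^2=0$ and $\mu\nu=\nu\mu=-1/2$. Over them, every real symmetric matrix has a factorization $\A=\m L\m L^*$. Let $S$ be the set of zero pivots. By \cite[Theorem 5.1 and its corollaries]{EH}, after a correction $\bb\to\bb+\Delta\bb$ supported on $S$, the solution has the form
\begin{equation}
\label{eq:form}
\x=\tilde\x+\X\al .
\end{equation}
Here $\X$ has $|S|$ columns, whose span contains the null space, and $\al$ must satisfy a further $|S|\times|S|$ system. For a band matrix, forming $\X$ and treating that system as dense takes $O(Kw|S|+|S|^3)$ operations, and $|S|$ can equal $K$.

To state what the SVD offers, write $\|\cdot\|$ for the 2-norm and $n_\theta(\M)$ for the number of singular values of $\M$ greater than $\theta$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $\A$, with $\sigma_0=\infty$ and $\sigma_{K+1}=0$. Weyl's inequality gives
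\begin{equation}
\label{eq:weyl}
n_{\theta+\eta}(\M+\m E)\le n_\theta(\M)\qquad\text{if }\|\m E\|\le\eta .
\end{equation}
In particular, every matrix within $\tau$ of $\A$ has rank at least $n_\tau(\A)$, and the truncated SVD attains this rank. So does
\begin{equation}
\label{eq:Ahat}
\Ah=\A(\I-\X\X^T),
\end{equation}
for any $\X$ that has $K-n_\tau(\A)$ orthonormal columns and satisfies $\|\A\X\|\le\tau$. Our aim is to obtain \eqref{eq:form} with such an $\X$, with $\al$ unconstrained, and with $\tilde\x$ and $\Delta\bb$ as short as possible.

\section{Keeping and dropping directions}
\label{sec:steps}

For any real matrix $\M$ and $\theta\ge0$, the number $n_\theta(\M)$ is the positive index of inertia of
\[
q_\theta(\x)=\|\M\x\|^2-\theta^2\|\x\|^2 .
\]
We shrink $\M$ by one column at a time. The direction removed is either \emph{kept}, in which case $\X$ will be orthogonal to it, or \emph{dropped}, in which case it becomes a column of $\X$.

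\begin{lemma}
\label{lem:keep}
Suppose $q_\theta(\m v)>0$, and let $\m g=(\M^T\M-\theta^2\I)\m v$. If the columns of $\m Z$ are an orthonormal basis for $\m g^\perp$, then $n_\theta(\M)=n_\theta(\M\m Z)+1$.
\end{lemma}
\begin{proof}
Since $\m g^T\m v=q_\theta(\m v)>0$, the matrix $[\m v,\m Z]$ is nonsingular. Since $\m g^T\m Z=0$, we have $q_\theta(\xi\m v+\m Z\y)=\xi^2q_\theta(\m v)+\|\M\m Z\y\|^2-\theta^2\|\y\|^2$. Apply Sylvester's law of inertia.
\end{proof}

\begin{lemma}
\label{lem:drop}
Let
\[
\M=\begin{bmatrix}a&\m h^T\\0&\M_2\end{bmatrix},\qquad
\M'=\begin{bmatrix}\kappa\m h^T\\ \M_2\end{bmatrix},
\]
where either $|a|<\theta$ and $\kappa=\theta/\sqrt{\theta^2-a^2}$, or $|a|\le\theta$ and $\m h=0$. Then $n_\theta(\M)=n_\theta(\M')$, and for every $\m Y$ with orthonormal columns,
\[
\|\M\diag(1,\m Y)\|\le\max(\theta,\|\M'\m Y\|).
\]
\end{lemma}
\begin{proof}
If $\m h=0$, then $\M$ is block diagonal and both claims are immediate. Otherwise, for every $\rho\ge\theta$,
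\[
q_\rho(\xi,\y)=-(\rho^2-a^2)\Big(\xi-\frac{a\,\m h^T\y}{\rho^2-a^2}\Big)^2
+\frac{\rho^2}{\rho^2-a^2}(\m h^T\y)^2+\|\M_2\y\|^2-\rho^2\|\y\|^2 .
\]
Taking $\rho=\theta$ gives the first claim. Also $\rho^2/(\rho^2-a^2)\le\kappa^2$, so $q_\rho(\xi,\y)\le\|\M'\y\|^2-\rho^2\|\y\|^2$. For $\rho=\max(\theta,\|\M'\m Y\|)$ this is nonpositive whenever $\y$ is in the range of $\m Y$.
\end{proof}

The factor $\kappa$ can be arbitrarily large. To prevent growth we look ahead by one entry, in the spirit of Bunch's rule for tridiagonal matrices \cite{Bunch}. Say that $\M$ has a \emph{corner} if, after permuting rows and columns,
\begin{equation}
\label{eq:corner}
\M=\begin{bmatrix}a_1&a_2&0&0\\0&a_3&a_4&0\\0&0&\m z&\M_3\end{bmatrix}.
\end{equation}
The corner is a path: first column, first row, second column, second row, third column. We allow the path to stop early, if its last member has no further nonzero entries. The missing $a_i$ are then zero. A \emph{corner step} at threshold $\theta$ computes $\delta=a_1^2+a_2^2-\theta^2$ and proceeds as follows.
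\begin{itemize}
\item If $\delta>0$, apply to the corner columns a Householder reflector that maps
\begin{equation}
\label{eq:g}
\m g=\big(a_1\delta,\ a_2(\delta+a_3^2),\ a_2a_3a_4\big)^T
\end{equation}
to the first axis. Remove the first column as kept.
\item If $\delta\le0$, remove the first column as dropped. If $a_2\ne0$, replace $a_2$ by
\begin{equation}
\label{eq:a2}
a_2'=\frac{\theta a_2}{\sqrt{a_2^2-\delta}} .
\end{equation}
\end{itemize}
The first case is Lemma~\ref{lem:keep} with $\m v=(a_1,a_2,0,\dots,0)^T$, for which $q_\theta(\m v)=(a_1^2+a_2^2)\delta+a_2^2a_3^2>0$. Components of $\m g$ belonging to missing columns vanish. The second case is Lemma~\ref{lem:drop}, because $a_2^2-\delta=\theta^2-a_1^2$. In that case $|a_2'|\le\theta$, so in both cases the resulting matrix satisfies
\begin{equation}
\label{eq:growth}
\|\M'\|_F^2\le\|\M\|_F^2+\theta^2 .
\end{equation}

For rounding errors we use the standard model of binary floating-point arithmetic, with unit roundoff $u$ and no underflow or overflow. Exact arithmetic is the case $u=0$. All implied constants are absolute. We use the following facts about reflectors \cite[Lemmas 19.1--19.3]{Higham}. A computed Householder vector of length $k$ has componentwise relative error $O(ku)$. Applying a vector of this accuracy to $\y$ yields $\m H(\y+\Delta\y)$, where $\m H$ is the exact reflector and $\|\Delta\y\|=O(ku)\|\y\|$. Over a sequence of reflectors these bounds add, as long as their sum is small. Entries annihilated by the exact reflector are set to zero, and zero subvectors stay zero.

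\begin{lemma}
\label{lem:round}
The computed result of a corner step is within $O(u)(\|\M\|_F+\theta)$, in Frobenius norm, of the result of an exact corner step at the same threshold on a matrix that differs from $\M$ only by relative changes $O(u)$ in $a_1$ and $a_2$. Both steps take the same branch, and their Householder vectors agree to componentwise relative error $O(u)$.
\end{lemma}
\begin{proof}
The computed $\delta$ can be written as $(\tilde a_1^2+\tilde a_2^2-\theta^2)(1+O(u))$ with $\tilde a_i=a_i(1+O(u))$. Relative to the perturbed data, it therefore has the correct sign and relative error $O(u)$. The sums $\delta+a_3^2$ in \eqref{eq:g} and $a_2^2-\delta$ in \eqref{eq:a2} have nonnegative terms. Hence $a_2'$, or each component of $\m g$, has relative error $O(u)$. With the usual choice of sign, forming the Householder vector from $\m g$ involves no cancellation either.
\end{proof}

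\section{Example truncations}

Pivots can miss a nearly-null direction. Let $\A=\m B\m B^T$, where $\m B$ is unit lower bidiagonal with subdiagonal entries $-2$. Without interchanges every pivot is $1$, so nothing is truncated. Yet the vector $x_j=2^{1-j}$ shows that $\sigma_K\le4^{1-K}$. Pivots can also vanish when there is little to find. As noted in \cite{EH}, a tridiagonal matrix with zero diagonal has $|S|=K$. If its off-diagonal entries are nonzero, its nullity is at most one.

To illustrate Lemma~\ref{lem:keep}, take the first example with $K=2$:
\[
\A=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\qquad\theta=\tfrac12,\qquad
\m v=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\m g=\begin{bmatrix}19/4\\-12\end{bmatrix}.
\]
After $\m g$ is kept, the remaining direction is $\X=(48,19)^T/\sqrt{2665}$. It is dropped, since $\|\A\X\|\approx0.195$. For comparison, $\sigma_2\approx0.172$.

To see why Lemma~\ref{lem:drop} rescales a row, let $\theta=1$ and let $\A$ be the $2\times2$ matrix with all entries $0.6$. Both columns are shorter than $\theta$, but discarding both would cause an error of $1.2$. After a row reflector, $a=h=\sqrt{0.72}$. Dropping the first column changes $h$ to $\sqrt{0.72/0.28}\approx1.6$, so the second column is kept.

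\section{A concrete rank-revealing factorization}

It remains to produce corners without losing sparsity, and then to solve the truncated system. We do so in two sweeps, organized as in the multifrontal method \cite{DR}. Passing a bounded buffer of unfinished rows up a tree is also the strategy of \cite{FHT,Sol}. Decoupling unknowns from a boundary by orthogonal transformations is the idea behind ULV solvers \cite{CGP}, which our second sweep follows closely.

\subsection{Fronts}

A \emph{front tree} for $\A$ is a rooted tree decomposition in which each node has at most two children. Thus each node $t$ carries a nonempty index set $F_t$, the nodes containing any given index form a nonempty connected set, and whenever $A_{ij}\ne0$ some $F_t$ contains both $i$ and $j$. Put
\[
f_t=|F_t|,\qquad f=\max_tf_t,\qquad J=\sum_tf_t,\qquad N=\sum_tf_t^2,\qquad W=\sum_tf_t^3 .
\]
Section~\ref{sec:perf} evaluates these quantities for the usual patterns. Let $\partial_t$ be the intersection of $F_t$ with the set of its parent; at the root it is empty. An index is \emph{released} at the highest node containing it.

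We visit children before parents, updating a working matrix $\M$ that starts as $\A$. A \emph{line} is a row or a column, and a row and a column \emph{meet} if their common entry is nonzero. Row $i$ and column $i$ are \emph{frozen} until $i$ is released. They are then \emph{owned} by the releasing node, and a finished node hands its surviving lines to its parent. Only lines owned by the current node are combined, rescaled or removed.

\begin{lemma}
\label{lem:local}
While $t$ is being processed, the lines it owns meet only one another and the frozen lines indexed by $\partial_t$.
\end{lemma}
\begin{proof}
Let $D_t$ be the set of indices released in the subtree of $t$. If $i\in D_t$ and $A_{ij}\ne0$, then $j$ occurs in that subtree, so $j\in D_t\cup\partial_t$ by connectedness. Hence the entries between $D_t$ and the complement of $D_t\cup\partial_t$ are initially zero. Indices in $\partial_t$ are released only at proper ancestors of $t$. Until $t$ is finished, therefore, each operation acts on lines within $D_t$ or on lines within that complement. Both kinds preserve these zeros.
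\end{proof}

The lines in the lemma make up the \emph{front} of $t$. Entries between two frozen lines never change, so the front is assembled by copying entries from $\A$ and from the fronts of the children.

\subsection{Exposing a corner}

Fix a node $t$ that owns $n$ columns, and let $c=|\partial_t|$. We arrange the lines of its front on \emph{levels} $0,\dots,6$, with columns on even levels and rows on odd levels, so that only lines on adjacent levels meet. Four Householder QR factorizations achieve this.
\begin{enumerate}
\item Level 0 consists of the $c$ frozen columns. Reflect the owned rows so that at most $c$ of them meet level 0. These and the $c$ frozen rows form level 1.
\item Reflect the owned columns so that at most $2c$ meet level 1. These form level 2.
\item Reflect the unassigned rows so that at most $2c$ meet level 2. These form level 3.
\item Reflect the unassigned columns so that at most $2c$ meet level 3. These form level 4.
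\end{enumerate}
The remaining rows form level 5, and the remaining columns form level 6. This uses at most $7c$ reflectors and leaves at least $n-4c$ columns on level 6. Rebuilding the levels after every corner step would be too expensive, but it is not necessary.

\begin{lemma}
\label{lem:expose}
If level 6 is nonempty, at most ten reflectors on owned lines expose a corner consisting of owned lines. After the corner step the lines are again arranged on levels, and level 6 has lost at most four columns.
\end{lemma}
\begin{proof}
Reflecting the lines of a single level preserves the arrangement, and levels $2$ to $6$ contain only owned lines.

We first describe how to \emph{clear} a line $p$ on level $\ell\ge3$, that is, how to make it meet nothing on level $\ell+1$. If that level is empty or $\ell=6$, do nothing. Otherwise reflect level $\ell+1$ so that $p$ meets none of its lines except possibly one, $p'$. Clear $p'$ recursively. Now $p'$ meets only lines on level $\ell$, so it can be moved to level $\ell-1$. Any line that arrived on level $\ell+1$ during the recursion came from level $\ell+3$ and does not meet $p$. Thus $p$ is cleared. This takes at most $6-\ell$ reflectors, all on levels above $\ell$, and removes at most one column from level 6.

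Now choose any column $p_6$ on level 6. For $\ell=6,5,4,3$, clear $p_\ell$, reflect level $\ell-1$ so that $p_\ell$ meets none of its lines except possibly one, $p_{\ell-1}$, and take $p_\ell$ off the levels. If level $\ell-1$ is empty after the clearing, the path ends at $p_\ell$. Once chosen, a line $p_\ell$ is never combined with another during this process. Hence for $\ell\ge3$ it meets only its neighbors in the list $p_6,p_5,\dots$, and this list is a corner. At most $(0+1+2+3)+4=10$ reflectors are used. Level 6 loses $p_6$ and at most three other columns.

After the corner step, put the corner rows on level 1 and the surviving corner columns on level 2. These rows meet only those columns. The columns meet only the corner rows and rows that met $p_2$, which are on levels 1 and 3.
\end{proof}

\subsection{Calculating the null basis}

Algorithm~\ref{alg:first} is the first sweep. Its final instruction is possible because the owned rows then meet at most $5c$ owned and $c$ frozen columns. At the root $c=0$, so every column is eventually removed.

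\begin{algorithm}[ht]
\caption{First sweep. The column reflectors and the positions of kept and dropped columns are recorded.}
\label{alg:first}
\begin{algorithmic}
\State $\M\gets\A$
\For{each node $t$, children first, with $c=|\partial_t|$}
  \While{$t$ owns more than $5c$ columns}
    \State build the levels
    \While{level 6 is nonempty}
      \State expose a corner and perform a corner step
    \EndWhile
  \EndWhile
  \State reflect the owned rows so that at most $6c$ are nonzero, and remove the others
\EndFor
\end{algorithmic}
\end{algorithm}

Let $r$ be the number of kept columns. Regard each column reflector as acting on all $K$ positions, and let $\m Q$ be the product of the exact reflectors; for corner steps these are the ones in Lemma~\ref{lem:round}. We define $\X$ to consist of the columns of $\m Q$ at the $K-r$ dropped positions.

The threshold needs some care. Lemma~\ref{lem:keep} controls the count at $\theta$ itself, and says nothing about nearby thresholds. We therefore raise the threshold as the sweep proceeds, just fast enough to stay ahead of the rounding errors. Call a reflector, a corner step, or the removal of zero rows at the end of a node a \emph{move}. Set
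\[
\Gamma=\|\A\|_F+\sqrt K\,\tau,\qquad\eta=C_0fu\Gamma,
\]
where $C_0$ is a sufficiently large absolute constant. The $k$th move uses a floating-point threshold $\theta_k$ with
\begin{equation}
\label{eq:drift}
\theta_0=\tau,\qquad\eta\le\theta_k-\theta_{k-1}\le2\eta .
\end{equation}
In exact arithmetic every threshold equals $\tau$.

\subsection{Triangularization and backward-substitution}

The first sweep rescales rows, so its working matrix is not suitable for least squares. Algorithm~\ref{alg:second} starts again from $\A$ and uses only reflectors. A kept column now stays in the front until it has been triangularized.

\begin{algorithm}[ht]
\caption{Second sweep. All reflectors are recorded.}
\label{alg:second}
\begin{algorithmic}
\State $\M\gets\A$
\For{each node $t$, in the same order as before, with $c=|\partial_t|$}
  \State apply the column reflectors recorded at $t$, and remove the columns dropped at $t$
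  \State reflect the owned kept columns so that at most $c$ of them meet frozen rows
  \State $k\gets$ the number of other owned kept columns
  \State reflect the owned rows to reduce these $k$ columns to a $k\times k$ upper triangle
  \State store the $k$ rows of the triangle in full, then remove them and the $k$ columns
  \State reflect the owned rows so that at most $7c$ are nonzero, and remove the others
\EndFor
\end{algorithmic}
\end{algorithm}

Given $\bb$, apply the row reflectors of the second sweep to it, and let $\m h$ hold the $r$ entries at the stored rows. To obtain $\Delta\bb$, set those entries to zero, undo the row reflectors, and change the sign. To obtain $\tilde\x$, start from $\x=0$ and traverse the second sweep in reverse. At the $i$th stored row $\m s_i^T$, solve $\m s_i^T\x=h_i$ for the entry of $\x$ at its diagonal position. At a column reflector, apply it to $\x$. The final vector is $\tilde\x$.

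\subsection{Handling singular and nearly singular systems}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A$ be a real symmetric $K\times K$ matrix with a given front tree, and let $\tau\ge0$. Put
\[
\gamma=CfJu,\qquad\eps=\gamma\big(\|\A\|_F+\sqrt K\,\tau\big),
\]
and assume $\sqrt K\gamma\le1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:first} takes $O(W)$ operations and $O(N)$ storage. It returns $r$ and, in product form, a $K\times(K-r)$ matrix $\X$ with orthonormal columns, such that
\[
\sigma_r>\tau,\qquad\sigma_{r+1}\le\|\A\X\|\le\tau+\eps .
\]
Multiplying a vector by $\X$ or $\X^T$ takes $O(N)$ operations, with error at most $\gamma$ times the norm of the vector.
\item[(b)] The matrix $\Ah=\A(\I-\X\X^T)$ satisfies $\|\A-\Ah\|\le\tau+\eps$ and
\[
\sigma_i^2-(\tau+\eps)^2\le\sigma_i(\Ah)^2\le\sigma_i^2\qquad(1\le i\le r).
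\]
\item[(c)] Suppose that $\sigma_r>\tau+2\eps$, which is automatic in exact arithmetic. Then Algorithm~\ref{alg:second} completes in $O(W)$ operations and $O(N)$ storage, after which $\tilde\x$ and $\Delta\bb$ cost $O(N)$ for each $\bb$. For each $\bb$ there are $\m E$ and $\m e$, with $\|\m E\|\le\eps$ and $\|\m e\|\le\gamma\|\bb\|$, such that the null space of $\Ah+\m E$ is the range of $\X$ and, with $\x_\star=(\Ah+\m E)^+(\bb+\m e)$,
\[
\|\tilde\x-\x_\star\|\le\gamma\|\x_\star\|,\qquad
\big\|(\Ah+\m E)\x_\star-(\bb+\m e+\Delta\bb)\big\|\le\gamma\|\bb\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Cost.} The boundary of a child of $t$ has at most $f_t$ indices. In the first sweep, $t$ therefore starts with at most $11f_t$ columns and $13f_t$ rows. By Lemma~\ref{lem:local}, each move at $t$ costs $O(f_t^2)$. Levels are built only when $n>5c$. By Lemma~\ref{lem:expose}, each construction is followed by at least $(n-4c)/4>c/4$ corner steps. Its at most $7c$ reflectors thus amount to at most $28$ per corner step. Every corner step removes a column, and the final compression uses at most $6c$ reflectors. Hence there are $O(f_t)$ moves at $t$. In total there are $m=O(J)$ moves and $O(W)$ operations, and the reflectors have total length $O(N)$.

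In the second sweep a node hands on at most $5c$ undecided columns, $c$ kept columns and $7c$ rows. Again the front has order $O(f_t)$, and there are $O(f_t)$ reflectors and stored rows at $t$. This proves all the cost bounds. Any product of the recorded reflectors is applied with relative error $O(fJu)$.

\emph{Errors in the first sweep.} Having fixed $C_0$, take $C$ large enough that $3m\eta\le\eps$. Then $\theta_k\le\tau+\eps\le2\Gamma$ for all $k$. Let $\M_k$ be the computed matrix entering move $k$, with $a_1$ and $a_2$ perturbed as in Lemma~\ref{lem:round} if the move is a corner step. Let $\m B_k$ be the result of the exact move on $\M_k$, and let $\m B_0=\A$. We claim that
\begin{equation}
\label{eq:local}
\|\M_k-\m B_{k-1}\|_F\le\eta\qquad(1\le k\le m).
\end{equation}
This holds for $k=1$. Suppose it holds up to $k$. There are at most $K$ corner steps, and other exact moves preserve the Frobenius norm. So \eqref{eq:growth} and the triangle inequality give, for $j\le k$,
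\[
\|\m B_j\|_F\le\big(\|\A\|_F^2+K(\tau+\eps)^2\big)^{1/2}+j\eta\le\Gamma+\sqrt K\eps+\eps\le3\Gamma ,
\]
and $\|\M_k\|_F\le4\Gamma$. The rounding error of move $k$ and the perturbation for move $k+1$ are then $O(fu\Gamma)$, with a constant independent of $C_0$. This proves \eqref{eq:local} when $C_0$ is large enough.

\emph{The rank.} Let $\chi_k=1$ if move $k$ keeps a column, and $\chi_k=0$ otherwise. By \eqref{eq:weyl}, \eqref{eq:drift}, \eqref{eq:local} and Lemmas~\ref{lem:keep} and~\ref{lem:drop},
\[
n_{\theta_{k-1}}(\m B_{k-1})\ge n_{\theta_k}(\M_k)=n_{\theta_k}(\m B_k)+\chi_k .
\]
Summing over $k$ gives $n_\tau(\A)\ge r$, that is, $\sigma_r>\tau$.

\emph{The null basis.} Let $\X_k$ hold the directions dropped after move $k$, in the column coordinates of $\m B_k$. Thus $\X_0=\X$ and $\X_m$ is empty. Up to the ordering of positions, $\X_{k-1}$ equals $\X_k$ for a row move, $\m H\X_k$ for a column reflector $\m H$, $\m H\left[\begin{smallmatrix}0\\ \X_k\end{smallmatrix}\right]$ for a keeping step with reflector $\m H$, and $\diag(1,\X_k)$ for a dropping step. In the first three cases $\|\M_k\X_{k-1}\|=\|\m B_k\X_k\|$, and in the last Lemma~\ref{lem:drop} applies. Hence
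\[
\|\m B_{k-1}\X_{k-1}\|\le\eta+\max(\theta_k,\|\m B_k\X_k\|).
\]
Backward induction gives $\|\A\X\|\le\theta_m+m\eta\le\tau+\eps$. The minimax principle gives $\sigma_{r+1}\le\|\A\X\|$, which completes (a). Part (b) follows from $\|\A-\Ah\|=\|\A\X\|$ and from Weyl's inequality applied to $\Ah\Ah^T=\A\A^T-(\A\X)(\A\X)^T$.

\emph{The second sweep.} By (b) and the hypothesis of (c),
\begin{equation}
\label{eq:inj}
\|\A\m v\|\ge(\sigma_r-\tau-\eps)\|\m v\|>\eps\|\m v\|\qquad\text{for all }\m v\ne0\text{ with }\X^T\m v=0 .
\end{equation}
For the analysis, leave removed lines in the $K\times K$ array and let later reflectors act on their entries exactly. At every stage the array is then an orthogonal transformation, on both sides, of a matrix $\A+\m E_1$ with $\|\m E_1\|_F=O(fJu)\|\A\|_F$. For large $C$ this is at most $\eps/2$. The new column reflectors act only on kept positions, which later reflectors of the first sweep do not touch. So they do not change $\X$, and kept positions always correspond to vectors orthogonal to $\X$.

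A removed kept column is zero outside the rows stored up to its removal. If some node had fewer than $k$ rows available, or produced a zero on the diagonal of its triangle, then its $k$ columns and the kept columns already removed would be linearly dependent. This contradicts \eqref{eq:inj}. Hence the sweep completes. Listing the stored rows and kept columns in order of removal, we obtain
\begin{equation}
\label{eq:urv}
(\A+\m E_1)\m Z=\m U\m R .
\end{equation}
Here $[\m Z,\X]$ is orthogonal, $\m U$ has $r$ orthonormal columns, and $\m R$ is upper triangular. The matrix $\m R$ is never formed.

\emph{Substitution.} The row reflectors transform $\bb$ as if they acted exactly on $\bb+\m e$, with $\|\m e\|=O(fJu)\|\bb\|$. Thus $\m h=\m U^T(\bb+\m e)$, and $\Delta\bb$ is within $O(fJu)\|\bb\|$ of $-(\I-\m U\m U^T)(\bb+\m e)$.

Let $\y\in\mathbb R^r$ hold the values computed at the stored rows. In the reverse traversal, no reflector touches the diagonal position of a stored row before its value is assigned. The stored rows visited earlier are zero at that position. We may therefore imagine that $\x$ starts with $\y$ at the kept positions and zero elsewhere, and is changed only by reflectors. Every intermediate $\x$ is then within $O(fJu)\|\y\|$ of the exact image of this starting vector. In particular $\|\tilde\x-\m Z\y\|=O(fJu)\|\y\|$.

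When $\m s_i$ is visited, its inner product with the exact image is $(\m R\y)_i$. Its inner product with the computed $\x$ is $h_i+O(fu)\|\m s_i\|\|\y\|$. Also $\sum_i\|\m s_i\|^2\le\|\A+\m E_1\|_F^2$. Consequently
\[
\|\m h-\m R\y\|=O(fJu)\|\A\|_F\|\y\| .
\]
Set $\Delta\m R=(\m h-\m R\y)\y^T/\|\y\|^2$, or $\Delta\m R=0$ if $\y=0$. Then $(\m R+\Delta\m R)\y=\m h$, and $\|\Delta\m R\|\le\eps/2$ for large $C$. With $\m E=(\m E_1\m Z+\m U\Delta\m R)\m Z^T$, equation \eqref{eq:urv} gives
\[
\Ah+\m E=\m U(\m R+\Delta\m R)\m Z^T,\qquad\|\m E\|\le\eps .
\]
By \eqref{eq:inj} the middle factor is nonsingular. Hence the null space is the range of $\X$, $\x_\star=\m Z\y$, and $(\Ah+\m E)\x_\star=\m U\m U^T(\bb+\m e)$. This proves (c).
\end{proof}

Setting $u=0$ gives the promised form of \eqref{eq:form}.

\begin{corollary}
In exact arithmetic, $\Ah$ has the smallest rank of any matrix within $\tau$ of $\A$, and $\Delta\bb$ is the shortest correction that makes $\Ah\x=\bb+\Delta\bb$ solvable. The solutions are precisely the vectors $\tilde\x+\X\al$ with $\al$ arbitrary, and $\tilde\x=\Ah^+\bb$ is the shortest. If $\tau=0$, then $\X$ is an orthonormal basis for the null space of $\A$ and $\tilde\x=\A^+\bb$.
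\end{corollary}
\begin{proof}
Here $\gamma=\eps=0$. Part (a) gives $r=n_\tau(\A)$, and the rest is (b) and (c).
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(a), the sine of the largest angle between the range of $\X$ and the span of the last $K-r$ right singular vectors of $\A$ is at most $(\tau+\eps)/\sigma_r$.
\end{corollary}
\begin{proof}
If $\m V$ holds the first $r$ right singular vectors, then $\sigma_r\|\m V^T\X\|\le\|\A\X\|$.
\end{proof}

The lower bound in (b) is weak when $\sigma_r$ barely exceeds $\tau$. If the tolerance may vary by a factor of two, this can be avoided without any assumption on the spectrum.

\begin{corollary}
\label{cor:nogap}
Assume $\sqrt K\gamma\le1$. Let $\tau_0$ be a power of two such that $\eps$, evaluated at $\tau=2\tau_0$, is at most $\tau_0/(8K)$. With at most four first sweeps in expectation, or $O(\log 2K)$ deterministically, one can find $\tau\in[\tau_0,2\tau_0)$ for which the hypothesis of Theorem~\ref{thm:main}(c) holds and
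\[
\|\A-\Ah\|\le2\tau_0,\qquad\sigma_i(\Ah)\ge\frac{\sigma_i}{4\sqrt K}>\frac{\tau_0}{4\sqrt K}\quad(1\le i\le r).
\]
\end{corollary}
\begin{proof}
Let $p$ be the power of two with $2K\le p<4K$. Put $h=\tau_0/p$ and $\tau_j=\tau_0+jh$ for $0\le j\le p$, so that $\eps\le h/2$ at each $\tau_j$. By (a), the rank $r_j$ returned at $\tau_j$ satisfies $n_{\tau_j+h}(\A)\le r_j\le n_{\tau_j}(\A)$. Thus $r_j$ is nonincreasing, and $r_j=r_{j+1}$ for at least half of the indices $j<p$. Such a $j$ is found by random trials of two sweeps each. It is also found by bisection, always retaining the half over which $r_j$ falls less.

For $\tau=\tau_j$ and $r=r_j=r_{j+1}$ we have $\sigma_r>\tau+h\ge\tau+2\eps$. By (b), for $i\le r$,
\[
\frac{\sigma_i(\Ah)^2}{\sigma_i^2}\ge1-\frac{\tau+h/2}{\tau+h}\ge\frac{h}{4\tau_0}>\frac1{16K}. \qedhere
\]
\end{proof}

\section{Performance analysis}
\label{sec:perf}

The bounds of Theorem~\ref{thm:main} on work and storage depend only on the front tree. For the usual patterns they are as follows.
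\begin{center}
\begin{tabular}{lcc}
\hline
Pattern & Factorization, $W$ & Storage and each solve, $N$\\
\hline
Half-bandwidth $w\ge1$ & $O(Kw^2)$ & $O(Kw)$\\
Cholesky columns with at most $w$ entries & $O(Kw^2)$ & $O(Kw)$\\
Square grid, nearest neighbors & $O(K^{3/2})$ & $O(K\log K)$\\
Cubic grid, nearest neighbors & $O(K^2)$ & $O(K^{4/3})$\\
\hline
\end{tabular}
\end{center}

For a band matrix, split the indices into consecutive blocks of size $w$, and use a path whose nodes are pairs of adjacent blocks. Then also $fJ=O(Kw)$, which gives the error bound quoted in the abstract. For a grid in dimension $d$, use the nested dissection tree \cite{George}, with $F_t$ consisting of the separator and the boundary of a box. At depth $k$ there are at most $2^k$ nodes, each with $f_t=O((K/2^k)^{1-1/d})$.

For the second row, start from the elimination tree of the given ordering, with $F_j$ the pattern of column $j$ of the symbolic Cholesky factor. If it is a forest, join its roots. Duplicating nodes makes the tree binary, with at most $2K$ nodes, each releasing at most one index. Repeatedly detach a lowest subtree with at least $w$ nodes. This cuts the tree into $O(K/w)$ connected pieces of fewer than $2w$ nodes. Merge each piece into one node, which has at most $3w$ indices. Duplicating nodes once more gives a front tree with $O(K/w)$ nodes.

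In particular, the tridiagonal matrix with zero diagonal, for which the auxiliary system of \cite{EH} has order $K$, is handled in $O(K)$ operations. So is a tridiagonal matrix with numerical nullity $K/2$. These are operation counts; we have not implemented the method or optimized its constants.

\section{Discussion}

The method determines the numerical rank by counting signs of a quadratic form, so it does not depend on any pivot being small. Keeping $\X$ in product form is what makes the cost independent of the nullity. Writing $\X$ out takes $O(N)$ operations per column.

Some differences from \cite{EH} and from the SVD should be noted. The two sweeps use real reflectors rather than hemiplex arithmetic. For $\tau>0$, the matrix $\Ah$ is generally neither symmetric nor equal to the truncated SVD, and its error is bounded in terms of $\tau$ rather than $\sigma_{r+1}$. On irregular patterns, $W$ can exceed the operation count of sparse Cholesky factorization by more than a constant factor. Appendix~\ref{sec:app} attains that count, up to a constant, for every pattern, but only in exact arithmetic, with a projector in place of $\X$, and with finitely many positive tolerances excluded.

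One question remains open. The truncated SVD satisfies $\|\Ah^+\|\le1/\tau$ for every spectrum, whereas Corollary~\ref{cor:nogap} loses a factor of order $\sqrt K$. We do not know whether a constant factor can be achieved at the same cost.

\appendix
\section{Arbitrary patterns without pivoting}
\label{sec:app}

In exact arithmetic one can stay closer to the approach of \cite{EH}, by keeping the elimination order and changing the scalars. We use truncated Laurent series. The proof rests on the classical fact that the null projector and the pseudoinverse of a symmetric matrix are the first two coefficients of its resolvent at zero \cite{Kato}.

\begin{theorem}
Assume exact arithmetic. Let $\A$ be real symmetric, and let $c_j$ be the number of entries in column $j$ of its symbolic Cholesky factor, including the diagonal. Suppose that $\tau=0$, or that $\tau>0$ and neither of $\pm\tau$ is an eigenvalue of a leading principal submatrix of $\A$. Then there is an orthogonal projector $\m P$ of rank $K-n_\tau(\A)$, with $\|\A\m P\|\le\tau$, such that after $O(\sum c_j^2)$ operations without pivoting, $\m P\bb$ and $(\A(\I-\m P))^+\bb$ cost $O(\sum c_j)$ for each $\bb$.
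\end{theorem}
\begin{proof}
First let $\tau=0$. Work with formal Laurent series in $z$, and write $O(z^k)$ for a series with no powers below $z^k$. If $\m T$ is real symmetric with null projector $\m P_T$, and $\m E=O(z^3)$, then diagonalization and a Neumann series give
\begin{equation}
\label{eq:res}
(\m T+z\I+\m E)^{-1}=z^{-1}\m P_T+\m T^++O(z).
\end{equation}
Perform symmetric elimination on $\A+z\I$, discarding powers above $z^2$ after each update. Each discarded part is equivalent to a symmetric $O(z^3)$ change in the input. So at every stage the stored matrix is an exact Schur complement of some $\m G=\A+z\I+O(z^3)$.

By \eqref{eq:res}, every leading block of $\m G$ has an inverse that is $O(z^{-1})$. Hence all stored entries are $O(z^{-1})$, and every pivot is nonzero with reciprocal $O(z^{-1})$. Each entry therefore has at most four coefficients, and each update costs $O(1)$. At the end $\m G=\m L\m D\m L^T$, where the stored columns form $\m L\m D=O(z^{-1})$.

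Carry out forward- and backward-substitution with the same truncation. The results satisfy $\m L\y=\bb+O(z^3)$ and $\m L^T\x=\m D^{-1}\y+O(z^3)$. Thus $\m G\x=\bb+O(z^2)$, and by \eqref{eq:res},
\[
\x=z^{-1}\m P\bb+\A^+\bb+O(z).
\]
Also $\y=\m D\m L^T\x+O(z^2)=O(z^{-2})$. So the substitutions involve a bounded number of coefficients per entry, and cost $O(\sum c_j)$.

Now let $\tau>0$. Factor $\A-\tau\I=\m L_1\m D_1\m L_1^T$ and $\A+\tau\I=\m L_2\m D_2\m L_2^T$. Up to column scaling, these are the hemiplex factorizations, and they have no zero pivots. Let $\m G_1$ retain the columns of $\m L_1$ with positive pivots and $\m G_2$ the columns of $\m L_2$ with negative pivots, with all other columns set to zero. By Sylvester's law they have $r=n_\tau(\A)$ nonzero columns in total. Put $\x_\pm=(\A\pm\tau\I)\x$, and define
\[
V=\{\x:\ \m G_1^T\x_+=0,\ \m G_2^T\x_-=0\}.
\]
For $\x\in V$,
\[
2\tau\big(\|\A\x\|^2-\tau^2\|\x\|^2\big)=\x_+^T(\A-\tau\I)\x_+-\x_-^T(\A+\tau\I)\x_-\le0 .
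\]
So the projector $\m P$ onto $V$ satisfies $\|\A\m P\|\le\tau$, and $\A(\I-\m P)$ has rank at least $r$. Since $\dim V^\perp\le r$, it follows that $\dim V^\perp=r$ and that $\A$ is injective on $V^\perp$.

The vectors $\x\in V^\perp$ are those that can be written as
\[
\x=(\A+\tau\I)\m q_1+(\A-\tau\I)\m q_2,\qquad\m q_1=\m G_1\m p_1,\qquad\m q_2=\m G_2\m p_2 .
\]
Minimize $\|\m v-\bb\|^2$ subject to these equations and $\m v=\A\x$. Every minimizer has $\x=(\A(\I-\m P))^+\bb$. With the constraint $\m v=\x$ instead, every minimizer has $\x=(\I-\m P)\bb$. In each case the Lagrange conditions form a consistent symmetric system of order $10K$, all of whose solutions give minimizers. Group the ten unknowns that share an index. The block pattern then lies within the filled pattern of $\A$, which suffers no further fill. Each column in group $j$ of the symbolic factor has at most $10c_j$ entries, so the case $\tau=0$ solves both systems within the stated bounds.
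\end{proof}

\end{document}
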